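# The exact sample size for inference under linear covariance structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured covariance matrix can make inference possible with fewer observations than variables, as the uniform-block structure shows. We determine exactly how many Gaussian observations are needed under an arbitrary linear covariance structure. The answer is given by an index $\rho$, a ratio of two dimensions evaluated at singular members of the structure. Each of the following holds if and only if $n\ge\rho+1$: the maximum likelihood estimator exists almost surely; the covariance matrix can be estimated with uniformly bounded relative error; and the mean can be tested consistently in Mahalanobis distance. When $n$ is large relative to $1+\rho\log p$, a Geisser-type test of exact size attains the power of the test that knows the covariance matrix. We also give a polynomial-time estimator that costs only further logarithmic factors. None of these sample sizes depends on the condition number. The threshold extends to general linear models and to missing data.

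## 1. Introduction

Linear constraints on a covariance matrix are among the oldest modelling devices in multivariate analysis [1]. They include compound symmetry, group symmetry, stationarity, prescribed zeros, and covariance regression. Yang, Chen and Wang [21] recently studied the uniform-block structure, in which $p$ variables form $K$ exchangeable blocks. They showed that Geisser's information statistic [12] has an exact null distribution when $n>K$, however large $p$ is and however ill-conditioned the covariance matrix is. Their estimators are introduced under the stronger condition that $n$ exceeds the number of covariance parameters.

This raises a general question: which structures permit such inference when $n<p$, and how many observations does each need? Counting parameters does not answer it. The diagonal and symmetric Toeplitz structures both have $p$ parameters, yet the first needs two observations and the second about $p/2$.

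Earlier answers concern particular families. Structures that form a Jordan algebra, including the uniform-block structure, have explicit estimators [13, 17]. Fuhrmann and Miller [11] related unbounded likelihoods to singular members of the model and treated Toeplitz matrices. Exact thresholds for maximum likelihood are known for path diagrams, including covariance graphs [9], and for Kronecker products [8]. For Kronecker products there are also error bounds free of the condition number [10]. Linear constraints on the *inverse* covariance matrix form a different problem [5, 19].

For an arbitrary linear structure, Zwiernik, Uhler and Richards [23] proved existence of the estimator when the sample covariance matrix is nonsingular, and good behavior of the likelihood for $n$ of about $14p$. We know of no earlier exact threshold in this generality. Standard high-dimensional mean tests [2, 6, 7] avoid inverting the covariance matrix, and their power is not governed by the Mahalanobis distance.

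The paper has three main results. First, we find the exact threshold for every linear structure, and show that it is the same for likelihood, estimation, and testing. Second, we show that a logarithmic factor more suffices for accurate estimation in relative operator norm and for oracle power. Third, we obtain these guarantees in polynomial time, up to further logarithms.

The proofs rest on one observation. The relative error between two members of the structure is determined by their restrictions to the kernels of typical singular members. These kernels form a family whose dimension and algebraic complexity do not change when the data are standardized.

Several ingredients are borrowed. Singular limiting covariance matrices govern size and power in the work of Preinerstorfer and Pötscher [16]. Covering arguments for low-dimensional sets are standard in the theory of random projections [3, 22]. Calibration by residual contrasts goes back to Dempster [7]. Our algorithm combines Anderson's scoring step [1] with recursive preconditioning [14, 15]. The sample sizes in [14, 15] depend on the condition number, and we remove that dependence by reusing the data.

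Section 2 defines the index and describes the boundary of a structure. Section 3 states the main theorems, Section 4 gives examples, and Section 5 discusses limitations. Technical proofs are in the Appendix. Throughout, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Euclidean or Frobenius norm. Matrix inequalities are in the positive semidefinite order. The letters $c$ and $C$ denote positive universal constants. For positive definite matrices we use the relative error
$$
d(\Sigma',\Sigma)=\big\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\big\| .
$$
This is Thompson's metric. The bound $d\le t$ means $e^{-t}\Sigma\le\Sigma'\le e^t\Sigma$, so all squared Mahalanobis distances agree within a factor $e^t$.

## 2. Linear covariance structure and its boundary

**Definition 1 (linear structure and regular boundary point).** A *linear covariance structure* is a linear space $\mathcal L$ of real symmetric $q\times q$ matrices such that $\mathcal C=\{\Sigma\in\mathcal L:\Sigma>0\}$ is nonempty. The boundary $\partial\mathcal C$ consists of the singular positive semidefinite members of $\mathcal L$. A point $\Sigma_0\in\partial\mathcal C$ is *regular* if all boundary points near it have the same rank. Its kernel is then a *regular kernel*.

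Regular points are dense in $\partial\mathcal C$, because in any open subset of $\partial\mathcal C$ the points of largest rank are regular. Every boundary point of corank one is regular.

Given a linear subspace $\mathcal M\subset\mathbb R^q$, we consider one observation from
$$
Y\sim N_q(\mu,\Sigma),\qquad \mu\in\mathcal M,\quad\Sigma\in\mathcal C. \tag{1}
$$

**Definition 2 (index and load).** For a regular kernel $N$, put
$$
m=\dim N,\qquad k=\dim(N\cap\mathcal M^\perp),\qquad r=\dim\mathcal L-\dim\{H\in\mathcal L:HN=0\}.
$$
The *index* of $\mathcal L$ and the *load* of model (1) are
$$
\rho=\max_N\frac rm,\qquad \tau=\max_N\frac rk .
$$
The maxima run over regular kernels, and $r/0=\infty$.

Near $\Sigma_0$, the data almost satisfy $m$ linear relations. These involve $r-1$ unknown coefficients and one residual variance, and $k$ of the relations are free of the mean. The numbers $m,k,r$ are unchanged by nonsingular linear transformations of $Y$. For any basis $x_1,\dots,x_m$ of $N$,
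$$
1\le r\le\sum_{j=1}^m\dim(\mathcal Lx_j),\qquad\text{so}\qquad 1/q\le\rho\le q. \tag{2}
$$

**Remark 1 (random samples).** Let $X_1,\dots,X_n$ be i.i.d. $N_p(\mu,\Sigma)$, with $\mu$ unrestricted and $\Sigma$ in a structure $\mathcal L$ of index $\rho$. Stacking them gives model (1) with $q=np$ and structure $I_n\otimes\mathcal L$. The regular kernels are $\mathbb R^n\otimes N$, with the same $r$, so
$$
\tau=\rho/(n-1).
$$
Likewise $\tau=\rho/n$ for a known mean, and $\tau=\rho/(n-M)$ for $M$ populations with a common covariance matrix.

**Lemma 1 (normal form at a regular point).** Let $\Sigma_0$ be regular and $\Gamma\in\mathcal C$. By simultaneous diagonalization, take $\Sigma_0=0_m\oplus I_{q-m}$ and $\Gamma=I_m\oplus\Gamma_2$, and partition each $H\in\mathcal L$ accordingly.

1. $H_{11}$ is a multiple of $I_m$ for every $H\in\mathcal L$.
2. The space $\mathcal V=\{H_{21}:H\in\mathcal L,\ H_{11}=0\}$ has dimension $r-1$, and $V^\top V=\|V\|^2I_m$ for all $V\in\mathcal V$.
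3. Let $N'\subset\mathbb R^m$ be a subspace of dimension at most $r-1$. For almost every $y\in\mathbb R^{q-m}$, the space $\{V^\top y:V\in\mathcal V\}$ projects orthogonally onto all of $N'$.

**Lemma 2 (regular kernels determine the extreme eigenvalues).** Suppose $I\in\mathcal L$. For a regular kernel $N$ with orthogonal projector $P_N$, put $a_N(H)=\operatorname{tr}(P_NH)/m$. For every $H\in\mathcal L$,
$$
P_NHP_N=a_N(H)P_N,\qquad \inf_Na_N(H)=\lambda_{\min}(H),\qquad\sup_Na_N(H)=\lambda_{\max}(H).
$$

**Lemma 3 (covering the regular kernels).** Fix integers $k,\bar r\ge1$. Consider the orthogonal projectors onto $N\cap\mathcal M^\perp$, over all regular kernels with this value of $k$ and with $r\le\bar r$. For $0<\eta\le1$, this set contains an $\eta$-net in Frobenius norm of cardinality at most
$$
2q\,(68q^4/\eta)^{\bar r-1}.
$$

The bound does not involve the entries of the matrices in $\mathcal L$. It therefore applies after standardization by any $\Sigma\in\mathcal C$, which is why no condition number appears below.

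## 3. Inference under linear covariance structures

We consider three requirements on model (1).

**Scenario 1 (likelihood).** With probability one, the likelihood attains its maximum on $\mathcal M\times\mathcal C$.

**Scenario 2 (estimating the covariance matrix).** Some positive definite estimator $\widehat\Sigma$ satisfies
$$
\lim_{t\to\infty}\ \sup_{\mu\in\mathcal M,\,\Sigma\in\mathcal C}\Pr\{d(\widehat\Sigma,\Sigma)>t\}=0 .
$$

**Scenario 3 (testing the mean).** For all $\alpha,\beta\in(0,1)$, there are a finite $\omega_0$ and a test of $\mu=0$ with the following properties. Its level is $\alpha$ for all $\Sigma\in\mathcal C$. Its power is at least $1-\beta$ whenever $\mu^\top\Sigma^{-1}\mu\ge\omega_0$.

### 3.1. The exact threshold in Scenarios 1–3

**Theorem 1 (exact threshold).**

1. Each of Scenarios 1 and 2 holds if and only if $\tau\le1$. If $\tau>1$, the likelihood is unbounded with positive probability.
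2. Scenario 3 holds if $\tau\le1$. The converse holds provided that no regular kernel lies in $\mathcal M^\perp$.
3. For a random sample with unrestricted mean, each of the three scenarios holds if and only if
$$
n\ge\rho+1 .
$$
If $n<\rho$, then for every $\omega_0$ the worst-case power of every test over $n\mu^\top\Sigma^{-1}\mu\ge\omega_0$ is at most its size.

The estimator behind the theorem is the following. For a regular kernel $N$, let the columns of $U$ be a basis of $N\cap\mathcal M^\perp$. For a candidate $\Sigma'\in\mathcal C$, define
$$
R_N(\Sigma')=\frac1k\,Y^\top U(U^\top\Sigma'U)^{-1}U^\top Y,\qquad J(\Sigma')=\sup_N|\log R_N(\Sigma')| . \tag{3}
$$
At the true matrix, $R_N\sim\chi^2_k/k$. Let $\widehat\Sigma$ be a measurable minimizer of $J$ over $\mathcal C$. If $J$ is identically infinite, let $\widehat\Sigma$ be a fixed member of $\mathcal C$.

### 3.2. Accuracy in Scenario 2

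**Theorem 2 (relative error).**

1. Suppose $\tau\le1/2$. Let $\delta\in(0,1)$ and $x=\tau\log(2q/\delta)$. For all $\mu\in\mathcal M$ and $\Sigma\in\mathcal C$, with probability at least $1-\delta$,
$$
d(\widehat\Sigma,\Sigma)\le C(\sqrt x+x).
$$
2. For a random sample of size $n\ge\rho$, even with known mean, every estimator $\widetilde\Sigma$ satisfies
$$
\sup_{\Sigma\in\mathcal C}\Pr\big\{d(\widetilde\Sigma,\Sigma)\ge c\sqrt{\rho/n}\big\}\ge1/4 .
$$

**Remark 2 (the logarithmic factor).** Once $n-1\ge C\rho\log(np)$, the minimax error of every linear structure lies between constant multiples of $\sqrt{\rho/n}$ and $\sqrt{\rho\log(np)/n}$. A factor $\log p$ cannot be avoided in general. The diagonal structure has $\rho=1$ and contains the $p$ matrices $I+e_je_j^\top$, which are at mutual distance $\log2$. Fano's inequality shows that $n\ge c\log p$ is needed to tell them apart.

### 3.3. An information statistic with oracle power in Scenario 3

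For a random sample with $n\ge3$, an orthogonal transformation of the observations gives independent vectors
$$
Y_0=\sqrt n\,\bar X\sim N_p(\sqrt n\,\mu,\Sigma),\qquad Y_1,\dots,Y_{n-1}\sim N_p(0,\Sigma).
$$
Let $\nu=\lfloor(n-1)/2\rfloor$. Compute $\widehat\Sigma$ from $Y_{\nu+1},\dots,Y_{n-1}$, and put
$$
G_j=Y_j^\top\widehat\Sigma^{-1}Y_j,\qquad j=0,\dots,\nu .
$$
Reject $\mu=0$ when $\#\{j:G_j\ge G_0\}\le\alpha(\nu+1)$.

**Theorem 3 (exact size and oracle power).**

1. The null rejection probability is $\lfloor\alpha(\nu+1)\rfloor/(\nu+1)$ for every $\Sigma>0$, whether or not $\Sigma\in\mathcal L$.
2. Fix $\alpha\in(0,1)$. Let $p$ and $\mathcal L$ vary with $n$ so that $n/\{1+\rho\log(2p)\}\to\infty$. Then
$$
\sup_{\mu\in\mathbb R^p,\ \Sigma\in\mathcal C}\Big|\Pr(\text{reject})-\Pr\big\{\chi_p^2(n\mu^\top\Sigma^{-1}\mu)>\chi^2_{p,1-\alpha}\big\}\Big|\to0 .
$$

Here $\chi^2_p(\omega)$ is a noncentral chi-squared variate and $\chi^2_{p,1-\alpha}$ is the central quantile. The benchmark is the power of the maximin test when $\Sigma$ is known. By Theorems 1 and 3, for any structure with $\rho\ge1$, the passage from no guaranteed power to oracle power takes only a logarithmic factor in $n$.

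### 3.4. Computation

Criterion (3) involves a supremum over a nonconvex set. The following procedure uses only weighted least squares.

For $\Psi\in\mathcal C$, let $\pi_\Psi(S)$ be the minimizer of $|\Psi^{-1/2}(S-H)\Psi^{-1/2}|$ over $H\in\mathcal L$. The inputs are a basis of $\mathcal L$, one matrix $\Gamma\in\mathcal C$, and $\varepsilon,\delta\in(0,1/8]$. With a large universal constant $C_0$, set
$$
\Lambda=\frac{C_0p^2}{\varepsilon\sqrt\delta},\qquad\gamma=\frac1{8\Lambda},\qquad\eta=\frac\gamma{100\Lambda},\qquad T=\Big\lceil\log_2\frac{100\sqrt p}{\gamma}\Big\rceil .
$$

**Step 1.** From $Y_1,\dots,Y_{n-1}$, form $2T$ disjoint batches of size $b=\lfloor(n-1)/(2T)\rfloor$. Let $S_1,\dots,S_{2T}$ be their second-moment matrices. Set $t=8\Lambda\gamma^{-1}\operatorname{tr}(\Gamma^{-1}S_1)$ and $\Psi=t\Gamma$.

**Step 2.** For $i=1,\dots,2T$, replace $\Psi$ by $\pi_\Psi(S_i)+t\Gamma$. If an iterate is not positive definite, stop and return $\Gamma$.

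**Step 3.** If $t\Gamma\le\varepsilon\Psi$, return $\Psi$. Otherwise replace $t$ by $(1-\eta/C_0)t$ and repeat Step 2 with the same batches.

**Theorem 4 (polynomial time).** Suppose
$$
n\ge C\varepsilon^{-2}\{1+\rho\log(2p)\}\log^3\frac p{\varepsilon\delta}.
$$
For every $\Sigma\in\mathcal C$, the following holds with probability at least $1-\delta$. The output satisfies $d(\Psi,\Sigma)\le C\varepsilon$. The number of least squares steps is polynomial in $p$, $1/\varepsilon$, $1/\delta$, and the logarithm of the condition number of $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$.

The proof of Theorem 3 uses only that $\widehat\Sigma$ is independent of $Y_0,\dots,Y_\nu$ and uniformly consistent in $d$. It therefore also applies to this estimator, computed from the second half of the contrasts, with $\varepsilon,\delta\to0$.

## 4. Examples

### 4.1. The index of familiar structures

In each row, the smallest sufficient sample size is $\lceil\rho\rceil+1$. Uniform blocks have sizes $p_1,\dots,p_K\ge2$.

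| Structure on $p$ variables | $\rho$ |
|---|---|
| Unstructured | $p$ |
| Prescribed off-diagonal zeros | size of the largest component of the graph |
| Uniform-block | $K$ |
| Uniform-block with prescribed zero off-diagonal blocks | size of the largest component of the graph on the blocks |
| Uniform-block plus an arbitrary diagonal matrix | $p$ |
| Symmetric Toeplitz | $\lceil p/2\rceil$ |
| Block Toeplitz with at least two channels | $p$ |
| Any space of commuting matrices | at most $1$ |
| Any structure $\mathcal L$ | at most $\dim\mathcal L$ |

*Rows 1, 2 and 5.* Suppose $\mathcal L$ contains all diagonal matrices and the Laplacian of a connected graph. The Laplacian is a boundary point whose kernel is spanned by the all-one vector. Hence $r=p$ and $\rho=p$. For a product of structures, a regular point has exactly one singular factor, so the index is the largest index of the factors. Row 2 agrees with the likelihood threshold in [9].

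*Rows 3 and 4.* In a fixed orthonormal basis, the uniform-block structure is the product of the structures $\{aI_{p_j-1}\}$ and the unstructured $K\times K$ model [20, 21]. Zero blocks become zeros in the last factor. In particular, the condition $n>K$ for Geisser's statistic cannot be weakened by any test that meets Scenario 3.

*Row 6.* The Toeplitz matrix $I-\mathbf 1\mathbf 1^\top/p$ has kernel $\mathbb R\mathbf 1$. Consecutive row sums of $(h_{|i-j|})$ differ by $h_i-h_{p-i}$. Thus $\mathcal L\mathbf 1$ is the space of palindromic vectors, and $r=\lceil p/2\rceil$. Conversely, every member of $\mathcal L$ commutes with reversal. Every kernel therefore has a basis of palindromic and antipalindromic vectors, and (2) gives $\rho\le\lceil p/2\rceil$.

*Row 7.* Write $H_{(s,a),(t,b)}=C_{s-t}(a,b)$ with $C_{-h}=C_h^\top$, for times $1,\dots,\ell$ and $\ell\ge2$. Add to $I$ a symmetric pair of unit entries linking $(1,1)$ and $(\ell,2)$. This gives a boundary point whose kernel is spanned by $v=e_{(1,1)}-e_{(\ell,2)}$. Each entry
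$$
(Hv)_{(t,a)}=C_{t-1}(a,1)-C_{\ell-t}(2,a)
$$
contains a parameter found in no other entry: the first term if $a\ne2$, and the second if $a=2$. Hence $r=p$.

*Rows 8 and 9.* These follow from (2), using a basis of common eigenvectors in row 8.

### 4.2. Uniform blocks with missing data

Suppose subject $i$ is observed on a fixed set $O_i$ of variables, and $n_c\ge1$ subjects are complete. The stacked data follow model (1) with covariance matrix $\bigoplus_i\Sigma_{O_iO_i}$ and the same cone of parameters.

**Corollary 1 (complete subjects determine the threshold).** Under a uniform-block structure with unrestricted mean, each of Scenarios 1–3 holds if and only if $n_c\ge K+1$, whatever the number of incomplete subjects.

*Proof.* Ranks cannot drop under small perturbations, so a regular point of the stacked structure is regular for the complete-data structure. There are two types.

If a scalar factor $aI_{p_j-1}$ vanishes, then $r=1$ and $k\ge n_c-1$.

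Otherwise the $K\times K$ factor has corank one, and $\ker\Sigma$ is spanned by a block-constant vector $v$. At nearby generic boundary points $v$ has no zero entry, so every incomplete submatrix is nonsingular. By regularity the same is true at the point itself. Hence $N=\mathbb R^{n_c}\otimes v$, $r=K$ and $k=n_c-1$.

It follows that $\tau=K/(n_c-1)$. Each kernel contains a nonzero vector supported on one subject, so none lies in $\mathcal M^\perp$. Theorem 1 applies. ∎

## 5. Discussion

The sample size required by a linear covariance structure is set by its singular members. Closed-form estimators are convenient, but high-dimensional inference does not depend on them.

The results have three limitations. First, they assume Gaussian data and require uniformity over the whole cone $\mathcal C$, as the exact tests of [21] do. Further restrictions, such as nonnegative variance components, can lower the threshold. This applies in particular to Corollary 1, where the obstruction is a nearly singular covariance matrix of the block means. Second, Theorem 1 concerns existence of the maximum likelihood estimator, and says nothing about its uniqueness or accuracy. Third, the threshold is exact but the error bounds are sharp only up to logarithms. We have not determined the correct logarithmic term for each structure.

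## Appendix. Technical proofs

### A.1. Proofs in Section 2

**Proof of Lemma 1.** For small $H\in\mathcal L$, let $\lambda(H)=O(|H|)$ be the smallest eigenvalue of $\Gamma^{-1}(\Sigma_0+H)$. Then
$$
\Sigma_H=\Sigma_0+H-\lambda(H)\Gamma
$$
is a boundary point near $\Sigma_0$, so it has corank $m$. Its lower right block is invertible, so the Schur complement vanishes:
$$
H_{11}-\lambda(H)I_m=H_{21}^\top F(H),\qquad F(H)=\{I+H_{22}-\lambda(H)\Gamma_2\}^{-1}H_{21}. \tag{4}
$$
Replace $H$ by $tH$, divide by $t$, and let $t\to0$. This exhibits $H_{11}$ as a limit of scalar matrices, proving part 1. If $H_{11}=0$, dividing by $t^2$ shows in the same way that $H_{21}^\top H_{21}$ is scalar. The map $H\mapsto(H_{11},H_{21})$ has rank $r$ and sends $\Gamma$ to $(I_m,0)$, so $\dim\mathcal V=r-1$.

For part 3 we may assume $N'\ne0$. The conclusion fails at $y$ only if $y\perp\mathcal Vu$ for some unit vector $u\in N'$. By part 2, $\dim\mathcal Vu=r-1$. The exceptional vectors $y$ therefore form a semialgebraic set of dimension at most
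$$
(\dim N'-1)+(q-m)-(r-1)<q-m .\qquad∎
$$

We record two facts for later use. The function $\lambda(H)$ is smooth near $0$, being the mean of an isolated group of $m$ eigenvalues. By (4), the range of $\Sigma_H$ is $\{(F(H)^\top y,\,y):y\in\mathbb R^{q-m}\}$.

**Proof of Lemma 2.** By Lemma 1, the restrictions to $N$ of the quadratic forms in $\mathcal L$ are proportional. Since $I\in\mathcal L$, they are scalar. In particular $\lambda_{\min}(H)\le a_N(H)\le\lambda_{\max}(H)$.

Choose regular points $\Sigma_j$ converging to the boundary point $H-\lambda_{\min}(H)I$, with kernels $N_j$. Since $a_{N_j}(\Sigma_j)=0$,
$$
|a_{N_j}(H)-\lambda_{\min}(H)|\le\|H-\lambda_{\min}(H)I-\Sigma_j\|\to0 .
$$
For the supremum, apply this to $-H$. ∎

**Proof of Lemma 3.** We use a theorem of Basu, Pollack and Roy [4]. Let a real algebraic subset of $\mathbb R^a$ have dimension at most $a'$ and be defined by polynomials of degree at most $D$. On this set, $s$ polynomials of degree at most $D$ realize at most
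$$
\sum_{j\le a'}\binom sj4^jD(2D-1)^{a-1}\le(1+4s)^{a'}D(2D)^{a-1} \tag{5}
$$
sign patterns.

The case $\dim\mathcal L=1$ is trivial. Otherwise regular points are nonzero. Take finitely many projectors $P_j$ from the set, at mutual distances greater than $\eta$. Let them arise from regular points $\Sigma_j$ with kernels $N_j$. It suffices to bound their number.

The space $\mathcal F_j=\{H\in\mathcal L:HN_j=0\}$ has codimension at most $\bar r$ and contains $\Sigma_j$. Hence almost every member of $\mathcal F_j$ has kernel exactly $N_j$. Let $\mathcal L'$ be a uniformly random subspace of $\mathcal L$ of dimension $\min(\bar r+1,\dim\mathcal L)$. The intersection $\mathcal L'\cap\mathcal F_j$ is nonzero, and its law is invariant under rotations of $\mathcal F_j$. So almost surely $\mathcal L'$ contains, for every $j$, a nonzero $H_j$ with kernel $N_j$. Almost surely it also contains a nonsingular matrix.

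Fix such an $\mathcal L'$. Rescale the $H_j$ to lie in one affine hyperplane of $\mathcal L'$ that misses the origin, and identify this hyperplane with $\mathbb R^a$, where $a\le\bar r$. The $H_j$ lie in $\{\det H=0\}$, which has dimension at most $a-1$.

Let $\Pi_{\mathcal M}$ be the orthogonal projector onto $\mathcal M$. The matrix $A=H^2+\Pi_{\mathcal M}$ has kernel $\ker H\cap\mathcal M^\perp$. Write $\det(zI-A)=\sum_ic_i(H)z^i$. When $\ker A$ has dimension $k$, we have $c_k(H)\ne0$, and the projector onto $\ker A$ is
$$
Q(H)/c_k(H),\qquad Q(H)=\sum_{i\ge k}c_i(H)A^{i-k}.
$$
Consider $c_k$ and the polynomials $Q_{uv}-zc_k$, for all entries $(u,v)$ and all $z\in(\eta/q)\mathbb Z\cap[-1,1]$. There are $s\le4q^3/\eta$ of them, each of degree at most $2q$.

If two of the $H_j$ had the same sign pattern, their projectors would agree entrywise within $\eta/q$, and so within $\eta$ in Frobenius norm. The sign patterns are therefore distinct. By (5), there are at most $(17q^3/\eta)^{\bar r-1}\,2q\,(4q)^{\bar r-1}$ of them. ∎

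### A.2. Proofs in Sections 3.1–3.3

**Lemma 4 (the criterion at the true matrix).** Suppose $\tau<\infty$.

1. If $J(\Sigma)<\infty$, then $J$ has a minimizer and $d(\widehat\Sigma,\Sigma)\le2J(\Sigma)$.
2. Let $h(t)=(t-1+e^{-t})/2$ and $r_k=\lfloor\tau k\rfloor$. For $t\ge q^{-1/2}$ and $\delta\in(0,1)$,
$$
\Pr\{J(\Sigma)>2t\}\le\frac\delta2+\sum_{k\le q:\ r_k\ge1}4q\big(408\,q^5\delta^{-1/2}e^{t/2}\big)^{r_k-1}e^{-kh(t)} . \tag{6}
$$

*Proof.* Both $J$ and $d$ are invariant under linear changes of coordinates, so take $\Sigma=I$ and $Y=\mu+Z$. Let $P$ project onto $N\cap\mathcal M^\perp$. By Lemma 2,
$$
R_N(\Sigma')=\frac{|PZ|^2}{k\,a_N(\Sigma')},\qquad d(\Sigma',I)=\sup_N|\log a_N(\Sigma')|\le J(\Sigma')+J(I).
$$
If $J(I)$ is finite, then $J$ is continuous with compact sublevel sets in $\mathcal C$. Part 1 follows.

For each $k$, take the net of Lemma 3 with $\bar r=r_k$ and $\eta=e^{-t/2}\sqrt\delta/(6q)$. Chernoff's inequality gives $\Pr\{|\log(\chi^2_k/k)|>t\}\le2e^{-kh(t)}$. Markov's inequality gives $\Pr(|Z|^2>2q/\delta)\le\delta/2$. Outside an event with the probability in (6), we therefore have $|Z|^2\le2q/\delta$ and $|\log(|P'Z|^2/k)|\le t$ at every net point $P'$.

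If $|P-P'|\le\eta$, then
$$
\big||PZ|-|P'Z|\big|\le\eta|Z|\le\tfrac14e^{-t/2}\min(t,1)\le\tfrac14\min(t,1)\,|P'Z| .
$$
Hence $|\log(|PZ|^2/k)|\le2t$. ∎

**A limit model.** The lower bounds use the coordinates of Lemma 1 at a regular point. Let $\mathcal M_1$ be the projection of $\mathcal M$ onto $N=\mathbb R^m$. Its orthogonal complement in $N$ is $N\cap\mathcal M^\perp$.

Take $H\in\mathcal L$ with $H_{11}=0$ and $H_{21}=V$. Take also $\sigma>0$ and $\theta=(\theta_1,\theta_2)\in\mathcal M$. Put
$$
\Sigma_\epsilon=\Sigma_0+\epsilon H+\epsilon^2(\sigma^2+\|V\|^2)\Gamma,\qquad\mu_\epsilon=\epsilon\theta,\qquad D_\epsilon=\epsilon^{-1}I_m\oplus I_{q-m}.
$$
As $\epsilon\downarrow0$,
$$
D_\epsilon\mu_\epsilon\to\binom{\theta_1}0,\qquad D_\epsilon\Sigma_\epsilon D_\epsilon\to\Sigma_{V,\sigma}=\begin{pmatrix}\sigma^2I_m+V^\top V&V^\top\\V&I\end{pmatrix}>0 .
$$
Thus $\Sigma_\epsilon\in\mathcal C$ for small $\epsilon$. The law of $D_\epsilon Y$ converges in total variation to that of
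$$
(\theta_1+V^\top Z_2+\sigma Z_1,\ Z_2), \tag{7}
$$
where $Z_1$ and $Z_2$ are independent standard normal vectors. Moreover $\mu_\epsilon^\top\Sigma_\epsilon^{-1}\mu_\epsilon\to|\theta_1|^2/\sigma^2$. The map $D_\epsilon$ does not depend on $(V,\sigma,\theta)$.

**Proof of Theorem 1.**

*Step 1: sufficiency.* Suppose $\tau\le1$. Then $r_k\le k$. Since $h(t)\ge(t-1)/2$, the sum in (6) is at most $e^{-t/2}$ times a constant depending only on $q$ and $\delta$. So $J(\Sigma)$ is bounded in probability, uniformly in the parameters. Lemma 4 gives Scenario 2.

For Scenario 3, choose $t$ so that $\Pr\{d(\widehat\Sigma,\Sigma)>t\}\le\min(\alpha,\beta)/2$ for all parameters. Reject when $Y^\top\widehat\Sigma^{-1}Y>e^t\chi^2_{q,1-\alpha/2}$. This test has level $\alpha$, and its power is at least $1-\beta$ once $\omega_0$ is large.

For Scenario 1, standardize so that $\Sigma=I$. Since $J(I)<\infty$ almost surely, $\zeta=\inf_N|PZ|^2$ is positive almost surely. Let $\mu'\in\mathcal M$ and $\Sigma'\in\mathcal C$. The Cauchy–Schwarz inequality with the vector $PZ$ gives
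$$
(Y-\mu')^\top\Sigma'^{-1}(Y-\mu')\ge|PZ|^2/a_N(\Sigma').
$$
By Lemma 2, the left side is at least $\zeta/\lambda_{\min}(\Sigma')$. Up to a constant, minus twice the log-likelihood is therefore at least
$$
\log\lambda_{\max}(\Sigma')+(q-1)\log\lambda_{\min}(\Sigma')+\zeta/\lambda_{\min}(\Sigma').
$$
On a sublevel set, $\Sigma'$ stays in a compact subset of $\mathcal C$, and then $\mu'$ is bounded. The maximum is attained.

*Step 2: the likelihood when $\tau>1$.* Choose a regular point with $k\le r-1$. By Lemma 1(3), for almost every $y$,
$$
\mathcal M_1+\{V^\top y:V\in\mathcal V\}=\mathbb R^m . \tag{8}
$$
For small $H\in\mathcal L$ with $H_{11}=0$, and for $\theta\in\mathcal M$, consider the smooth map
$$
(H,\theta,y)\mapsto\theta+(F(H)^\top y,\ y).
$$
By (8), its differential at $(0,0,y)$ is onto $\mathbb R^q$ for almost every $y$. Its image therefore contains an open set. If $Y$ lies in the image, then $Y-\theta$ lies in the range of the singular matrix $\Sigma_H$. The likelihood at $(\theta,\Sigma_H+t\Gamma)$ then tends to infinity as $t\downarrow0$.

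*Step 3: estimation and testing when $\tau>1$.* In (7), give $V$ and $\theta_1$ independent standard normal priors on $\mathcal V$ and $\mathcal M_1$. Call the mixture $Q_\sigma$, for $\sigma\ge0$. By (8), $Q_0$ is absolutely continuous. Hence $Q_\sigma\to Q_0$ in total variation as $\sigma\downarrow0$.

Suppose Scenario 2 holds, and choose $t$ with $\Pr\{d(\widehat\Sigma,\Sigma)>t\}\le1/4$ for all parameters. Since $\det\Sigma_{V,\sigma}=\sigma^{2m}$, the statistic $\log\det(D_\epsilon\widehat\Sigma D_\epsilon)$ lies within $qt+1$ of $2m\log\sigma$ with limiting probability at least $3/4$. Integrate over the priors using Fatou's lemma. For small $\sigma$, it follows that $Q_\sigma$ and $Q_{\sigma^2}$ are at total variation distance at least $1/2$. This is impossible, since both converge to $Q_0$.

Now suppose Scenario 3 holds and $\mathcal M_1\ne0$. Let $Q^*$ be the mixture with the same prior on $V$, but with $\theta_1=0$ and $\sigma=1$. It has a positive density. Regard the test as a function of $D_\epsilon Y$, and let $\epsilon\downarrow0$. Fatou's lemma gives
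$$
\|Q_\sigma-Q^*\|_{\rm TV}\ge(1-\beta)\Pr(|\theta_1|^2>\sigma^2\omega_0)-\alpha .
$$
Letting $\sigma\downarrow0$ gives $\|Q_0-Q^*\|_{\rm TV}\ge1-\alpha-\beta$. As $\alpha$ and $\beta$ are arbitrary, $Q_0$ and $Q^*$ are mutually singular. This contradicts the absolute continuity of $Q_0$.

*Step 4: random samples.* By Remark 1, $\tau\le1$ means $n\ge\rho+1$, and no regular kernel lies in $\mathcal M^\perp$. If $n<\rho$, some regular kernel of the stacked structure has dimension at most $r-1$. By Lemma 1(3), the law of $(V^\top Z_2,Z_2)$ is then already absolutely continuous.

Fix a nonzero $u\in\mathcal M_1$, and mix (7) over $V$ only. As $\sigma\downarrow0$, the mixtures with $\theta_1=0$ and with $\theta_1=\sqrt\sigma\,u$ converge in total variation to this same law. The noncentrality $|u|^2/\sigma$ of the second tends to infinity. Passing to the limit as in Step 3 shows that the worst-case power is at most the size. ∎

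**Proof of Theorem 2.** For part 1, take $t=15\sqrt x+72x$. This is at least $q^{-1/2}$ because $\tau\ge1/q$. Since $1\le r_k\le\tau k$, each term of the sum in (6) is at most $\delta/(2q)$ provided that
$$
h(t)\ge9x+\tau t/2 .
$$
We have $h(t)\ge t^2/(4+2t)$. If $t\ge6$, then $h(t)\ge3t/8\ge9x+t/4$, which suffices because $\tau\le1/2$. If $t<6$, then $h(t)\ge t^2/16\ge14x\ge9x+3\tau$, which also suffices. Lemma 4 now gives $d(\widehat\Sigma,\Sigma)\le4t$ with probability at least $1-\delta$.

For part 2, use the limit model of the $p$-dimensional structure at a regular point with $r/m=\rho$, with zero mean. Any finite family of matrices $\Sigma_{V,\sigma}$ is a limit of families in $\mathcal C$ under a common change of coordinates. It therefore suffices to treat such families. Direct calculation gives
$$
d(\Sigma_{V,1},\Sigma_{V',1})=2\operatorname{arsinh}(\|V-V'\|/2).
$$
The Kullback–Leibler divergence between the corresponding samples is $nm\|V-V'\|^2/2$.

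Let $w^2=c_0r/(nm)$, with $c_0$ small. On $\mathcal V$ the norm $\|\cdot\|$ is Euclidean, so its ball of radius $2w$ contains $2^{r-1}$ points at mutual distances at least $w$. Their divergences are at most $8c_0r$. For $r\ge3$, Fano's inequality gives the claim. For $r\le2$, compare $\Sigma_{0,1}$ with $\Sigma_{0,e^w}$. Their distance is $2w$ and their divergence is at most $Cc_0$, so Pinsker's inequality gives the claim. ∎

**Proof of Theorem 3.** Under $\mu=0$ and given $\widehat\Sigma$, the variables $G_0,\dots,G_\nu$ are i.i.d. with a continuous law. This proves part 1.

For part 2, note that $\rho\log(np)/n\to0$. This is immediate when $n\le p^2$, and follows from $\rho\le p$ when $n>p^2$. By Theorem 2, the matrix $A=\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}$ satisfies $\|A-I\|\to0$ in probability, uniformly in the parameters.

Write $\Sigma^{-1/2}Y_j=\theta_j+Z_j$. Here $|\theta_0|^2=\omega=n\mu^\top\Sigma^{-1}\mu$, and $\theta_j=0$ for $j\ge1$. Given $A$, the difference
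$$
(G_j-\operatorname{tr}A)-(|\theta_j+Z_j|^2-p)
$$
has $L^2$ norm at most $\|A-I\|(|\theta_j|^2+2|\theta_j|+\sqrt{2p})$.

Take any sequence of parameters. Passing to a subsequence, assume that $p$ is constant or tends to infinity, and that $\omega/\sqrt p$ has a limit in $[0,\infty]$.

For $j\ge1$, the conditional law of $(G_j-\operatorname{tr}A)/\sqrt p$ converges weakly, in probability, to the limit law of $(\chi^2_p-p)/\sqrt p$. The limiting distribution function is continuous, and strictly increasing on its support. Since $\nu\to\infty$, the standardized critical value of the rank test converges to the $(1-\alpha)$ quantile of this law.

If $\omega/\sqrt p$ has a finite limit, then $(G_0-\operatorname{tr}A)/\sqrt p$ and $\{\chi_p^2(\omega)-p\}/\sqrt p$ have the same continuous limit law. Otherwise both tend to infinity in probability. In either case the two powers have the same limit. ∎

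### A.3. Proofs in Section 3.4

We use the Gaussian series inequality [18, Theorem 4.1.1]. Let $X$ be a centered Gaussian $d_1\times d_2$ matrix, and let $v=\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)$. Then $\Pr(\|X\|\ge u)\le(d_1+d_2)e^{-u^2/(2v)}$. Consequently
$$
\|X\|_s:=(\mathbb E\|X\|^s)^{1/s}\le C\sqrt{v\{s+\log(d_1+d_2)\}},\qquad s\ge2. \tag{9}
$$

**Lemma 5 (one scoring step).** Suppose $I\in\mathcal L$, and let $\pi$ be the orthogonal projection onto $\mathcal L$. Let $S$ be the second-moment matrix of $b$ independent $N_p(0,\Sigma)$ vectors, where $\Sigma\le2I$. Put $\kappa=1+\rho\log(2p)$. If $b\ge\kappa$ and $s\ge2+\log(bp)$, then with probability at least $1-2e^{-s}$,
$$
\|\pi(S-\Sigma)\|+\sup_{H\in\mathcal L,\ |H|=1}\big|\operatorname{tr}\{H^2(S-\Sigma)\}\big|\le Cs\sqrt{\kappa/b}.
$$

*Proof.* Let $(E_a)$ be an orthonormal basis of $\mathcal L$, and let $G$ be a standard Gaussian element of $\mathcal L$. By Lemma 2, $\|G\|=\sup_N|\operatorname{tr}(P_NG)|/m$. Each variable $\operatorname{tr}(P_NG)/m$ has variance at most $1/m$.

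For each $m$, Lemma 3 with $\mathcal M=0$ gives a $p^{-1}$-net of size at most $\exp\{C\rho m\log(2p)\}$. The discretization error is at most $|G|/p$, and $\mathbb E|G|^2\le p^2$. A union bound, using $\rho m\ge1$, yields
$$
\Big\|\sum_aE_a^2\Big\|=\|\mathbb EG^2\|\le\mathbb E\|G\|^2\le C\kappa .
$$

Let $y_1,\dots,y_b$ be the observations. Let $M_i$ be the matrix with columns $E_ay_i$, and let $M$ stack the $M_i$ vertically. Then $\mathbb EM_i^\top M_i\le2I$ and $\mathbb EM_iM_i^\top\le C\kappa I$. By (9),
$$
\|M_i\|_s\le C\sqrt{\kappa s},\qquad\|M\|_s\le C\sqrt{bs}.
$$

Let primes denote an independent copy. Jensen's inequality and a rotation of each pair $(y_i,y_i')$ by $45^\circ$ give, for every convex function $f$,
$$
\mathbb Ef(S-\Sigma)\le\mathbb Ef(S-S')=\mathbb Ef\Big(b^{-1}\sum_i(y_iy_i'^\top+y_i'y_i^\top)\Big).
$$

Given the $y_i$, the matrix $\pi\sum_i(y_iy_i'^\top+y_i'y_i^\top)$ is Gaussian. Its coordinates in the basis $(E_a)$ have covariance at most $8\|M\|^2I$, so $v\le C\kappa\|M\|^2$. By (9), the first quantity in the lemma has $L^s$ norm at most $Cs\sqrt{\kappa/b}$.

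The second quantity equals $b^{-1}\|M^\top M-\mathbb EM^\top M\|$. Its $L^s$ norm is at most $2b^{-1}\|M^\top M'\|_s$. Given $M$, the Gaussian matrix $M^\top M'$ has $v\le C\kappa\|M\|^2+2\sum_i\|M_i\|^2$. By (9) and Minkowski's inequality, the same bound follows. Markov's inequality completes the proof. ∎

**Proof of Theorem 4.** The procedure is equivariant, so take $\Gamma=I$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. Write $S_i=\Sigma^{1/2}W_i\Sigma^{1/2}$. We have $\mathbb E|W_i-I|^2\le2p^2/b$. Chernoff's inequality gives $\Pr(\operatorname{tr}S_1<\operatorname{tr}\Sigma/2)\le e^{-b/16}$. Hence, with probability at least $1-\delta/2$,
$$
\max_i|W_i-I|\le p/\sqrt\delta,\qquad\operatorname{tr}S_1\ge\tfrac12\operatorname{tr}\Sigma. \tag{10}
$$

*Step 1: standardized coordinates.* Put $Q_t=\Sigma+tI$ and $D_t=(\Sigma Q_t^{-1})^{1/2}$. Let $\Pi_t$ be the orthogonal projection onto $Q_t^{-1/2}\mathcal LQ_t^{-1/2}$. Call $z_t=(\Pi_t,D_t)$ the *configuration*. We measure distances between configurations by $\|\Pi-\Pi'\|+\|D-D'\|$.

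Write $\Psi=Q_t^{1/2}(I+H)Q_t^{1/2}$. Since $\pi_\Psi(\Sigma)=\Sigma$, the update with batch $i$ is $H\mapsto\phi_i(z_t,H)$, where
$$
\phi_i(z,H)=(\Pi\mathcal K\Pi+\mathrm{Id}-\Pi)^{-1}\Pi\mathcal K\{D(W_i-I)D\},\qquad\mathcal KX=(I+\Pi H)^{-1}X(I+\Pi H)^{-1}.
$$
On the region $\|\Pi H\|\le1/2$, $|H|\le\sqrt p$, all these inverses have bounded norm. Use the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. On (10), it shows that $\phi_i$ and $\partial_H\phi_i$ are $\Lambda$-Lipschitz in $(z,H)$ on this region, with matrices in Frobenius norm. Also $|\phi_i|\le\Lambda\|D\|^2$ there.

*Step 2: good points.* Fix a configuration $z=z_t$. Let $H$ lie in the range of $\Pi$, with $\|H\|\le\varepsilon$. Call $H$ *good for batch $i$* if
$$
\|\phi_i(z,H)\|\le\varepsilon,\qquad\|\partial_H\phi_i(z,H)\|\le1/4 ,
$$
where the derivative acts on matrices in Frobenius norm.

At $\Psi=I$, differentiating the normal equations shows that the derivative of $\Psi\mapsto\pi_\Psi(S)$ is $G\mapsto-\pi(GR+RG)$, with $R=(S-\Sigma)-\pi(S-\Sigma)$. This map is self-adjoint on $\mathcal L$, with quadratic form $-2\operatorname{tr}(G^2R)$. Its norm is therefore at most twice the left side in Lemma 5.

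Apply that lemma after standardizing by $I+H$, which changes norms by bounded factors. Take $s=C_1\log\{bp/(\varepsilon\delta)\}$, with $C_1$ large. The sample size assumption makes $s\sqrt{\kappa/b}$ a small multiple of $\varepsilon$. Thus any such $H$ that is independent of batch $i$ is good with probability at least $1-2e^{-s}$.

On (10), the derivative has norm at most $1/2$ whenever the configuration and the point are each within $\gamma$ of a good pair. This gives the following stability property.

> **(S)** Suppose a trajectory of $T$ updates under $z$ has only good inputs. Change its starting point by at most $\gamma$ and the configuration by at most $\eta$. Then its endpoint changes by at most $\gamma/30$.

Indeed, the discrepancies satisfy $e_{j+1}\le e_j/2+\Lambda\eta\le\gamma$. Hence $e_T\le2^{-T}\gamma+2\Lambda\eta\le\gamma/30$.

*Step 3: each half-sweep forgets its starting point.* Let $\Phi_1(z,\cdot)$ be the composition of the first $T$ updates, and $\Phi_2(z,\cdot)$ that of the last $T$. Put $v=\Phi_1(z,0)$ and $u=\Phi_2(z,0)$. Run $\Phi_1$ from both $0$ and $u$, and run $\Phi_2$ from both $0$ and $v$. To keep everything defined, reset to $0$ any iterate with operator norm above $\varepsilon$. No reset occurs on the event constructed below.

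At each update, the two current points are independent of the batch about to be used. The segment joining them has length at most $\sqrt p$. Require every point of a $\gamma$-net of this segment, including its endpoints, to be good. This imposes at most $2T(2+\sqrt p/\gamma)$ conditions, each failing with probability at most $2e^{-s}$.

When these conditions and (10) hold, each update halves the distance between the two points. Therefore
$$
|\Phi_1(z,u)-v|\le\gamma/100,\qquad|\Phi_2(z,v)-u|\le\gamma/100,\qquad\|u\|\le\varepsilon .
$$
By (S), for every configuration $z'$ within $\eta$ of $z$ and every $H$ with $|H-u|\le\gamma$,
$$
|\Phi_2(z',\Phi_1(z',H))-u|\le\gamma/20,\qquad|\Phi_2(z',0)-u|\le\gamma/30 . \tag{11}
$$
These bounds hold simultaneously, so $z'$ and $H$ may depend on all the data.

*Step 4: all values of $t$.* In the standard orthonormal basis of the symmetric matrices, standardization by $Q_t$ is a diagonal map $\Omega_t$ with entries $\{(\sigma_i+t)(\sigma_j+t)\}^{-1/2}$. If the columns of $B$ form a basis of $\mathcal L$, then
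$$
\Pi_t=\Omega_tB(B^\top\Omega_t^2B)^{-1}B^\top\Omega_t .
$$
By Cramer's rule, the square of each entry of $\Pi_t$ is a rational function of $t$ of degree $O(p^3)$. Each entry therefore has $O(p^3)$ monotone pieces, and it is bounded by one. The entries of $D_t$ are monotone and bounded by one. So the curve $\{z_t:t>0\}$ has length $O(p^7)$, whatever $\Sigma$ is.

The curve thus has a deterministic $\eta/2$-net of size $O(p^7/\eta)$. For $C_1$ large, a union bound shows that, with probability at least $1-\delta$, (10) holds and (11) holds at every net point. We work on this event.

*Step 5: following the path.* Put $u_t=\Phi_2(z_t,0)$. We claim that $|H-u_t|\le\gamma/2$ at the start of every sweep.

Initially $H=-D_t^2$. By (10) and Step 1,
$$
|H|+|u_t|\le2\Lambda\operatorname{tr}\Sigma/t\le\gamma/2 .
$$

Suppose the claim holds at $t$. Choose a net point $z$ within $\eta/2$ of $z_t$, with its associated $u$. By (11), $|H-u|\le\gamma$, and the sweep ends within $\gamma/20$ of $u$. For $t'=(1-\eta/C_0)t$ we have $\|Q_{t'}^{-1/2}Q_t^{1/2}-I\|\le C\eta/C_0$. So $z_{t'}$ is within $\eta$ of $z$, and restandardizing changes $H$ by at most $\gamma/10$. By (11) again, the new distance to $u_{t'}$ is at most $\gamma/20+\gamma/10+\gamma/30<\gamma/2$. This proves the claim.

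All intermediate iterates lie within $\gamma$ of the good trajectories, so they are positive definite. After every sweep,
$$
(1-2\varepsilon)Q_t\le\Psi\le(1+2\varepsilon)Q_t .
$$
The stopping rule then forces $t\le2\varepsilon\lambda_{\min}(\Sigma)$, which gives $d(\Psi,\Sigma)\le C\varepsilon$. The rule is met at the latest when $t\le\varepsilon\lambda_{\min}(\Sigma)/2$. By (10), the initial $t$ is at most $\lambda_{\max}(\Sigma)$ times a polynomial in $p$, $1/\varepsilon$ and $1/\delta$. The bound on the number of steps follows. ∎
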